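# Logical Objectives for Adversarial Training: XOR Is the Least Informative Connective

Claude

*Autonomous unpublished manuscript*

## Abstract

XOR-type adversarial objectives ask the discriminator for the parity of the real/fake labels of its input samples. Any other Boolean function of the labels also defines a game, and we ask whether XOR is extremal among them. We prove that it is. For any number of samples and any real and generated distributions, no connective leaves the optimal discriminator with a larger loss than XOR. This holds for the logistic, least-squares, exponential and hinge losses, and for every symmetric divergence with an operator convex integrand. It does not hold for every loss: among symmetrized $\alpha$-divergences it holds exactly when $-1\le\alpha\le2$. In information-theoretic terms, parity is the least informative balanced Boolean function over every binary-input channel, symmetric or not.

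## 1 Introduction

In a Generative Adversarial Network (GAN) [1], a discriminator guesses whether a sample came from the real distribution $P$ or the generated distribution $Q$. When this task is too easy, the loss saturates and gives the generator little guidance [2]. The XORGAN of Tsirigotis et al. [3] sets a different task. Its discriminator sees two samples and guesses whether their labels differ. Those authors show that $Q=P$ remains the optimum and that the optimal discriminator factors through the original one. They read this factorization as a logical proposition about the two samples.

That reading suggests a question which, to our knowledge, has not been posed. With $k$ samples there are $2^{2^k}$ propositions that the discriminator could be asked to evaluate. *Is XOR the hardest of them, whatever $P$ and $Q$ are?* Since $Q$ changes during training, the comparison has to hold for every pair of distributions.

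The answer depends on the loss. We prove that it is positive for the logistic loss and a large class containing it, with a quantitative gap that makes XOR and its negation the only extremizers (theorem 3.4). It is also positive for classification accuracy (theorem 3.6). For $\alpha$-divergences it turns negative immediately beyond $\chi^2$ (theorem 3.7).

### 1.1 Discussion on the symmetry between real and fake samples

A pair $(P,Q)$ is a channel from a label to a sample, so our question mirrors that of Courtade and Kumar [4]. They asked for the *most* informative Boolean function over a binary symmetric channel, and it was recently proved to be a single coordinate [5, 6, 7, 8, 9].

At the opposite end, much is known about XOR itself. It raises total variation [10] and triangular discrimination [11] to the $k$-th power. Work on information combining [12] and on masking [13] bounds the information that it leaks. These results fix the function and vary the channel, and they leave open whether another function leaks less.

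For symmetric channels the comparison between functions is elementary, and we regard it as folklore. We identify a function $f$ on $\{\pm1\}^k$ with its multilinear extension $f(z)=\sum_S\hat f(S)\prod_{i\in S}z_i$ [14]. The variable $Z_i$ below stands for the posterior mean of the $i$-th label.

**Proposition 1.1** (***Symmetric channels, folklore***)

Let $Z_1,\dots,Z_k\in[-1,1]$ be independent, each with the same law as its negative. Then $\mathbb E\,\Phi(f(Z))\ge\mathbb E\,\Phi(Z_1\cdots Z_k)$ for every $f:\{\pm1\}^k\to\{\pm1\}$ and every even convex $\Phi$.

A proof is given in section 5.1.1. Its hypothesis is unnatural for generative models. If $Q$ drops a mode of $P$, some samples are certainly real while none need be certainly fake. We will therefore assume only that $\mathbb E Z_i=0$, which is automatic. The conclusion of proposition 1.1 is then false for general $\Phi$, and even for some powers $z^{2n}$, so a different argument is needed.

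## 2 Methodology

Discriminators with several inputs have been used on packs of samples from one distribution [15], on mixed batches [16], and on pairs to be classified as same or different [3, 17]. We extend the game of [3] to an arbitrary *connective* $f:\{\pm1\}^k\to\{\pm1\}$. Write $P_{+1}=P$, $P_{-1}=Q$ and $P_s=P_{s_1}\otimes\dots\otimes P_{s_k}$. The game is

$$\min_Q\max_D\ \sum_{s:\,f(s)=1}\mathbb E_{x\sim P_s}\log D(x)+\sum_{s:\,f(s)=-1}\mathbb E_{x\sim P_s}\log\big(1-D(x)\big).\tag{1}$$

The original GAN is $f(s)=s_1$ with $k=1$, and XORGAN is $f(s)=-s_1s_2$. In general, XOR and its negation are $\pm\chi$, where $\chi(s)=s_1\cdots s_k$.

Draw $s$ uniformly and then $x\sim P_s$. Define

$$M=\frac{P+Q}2,\qquad u=\frac{d(P-Q)}{d(P+Q)},\qquad Z_i=u(x_i),\qquad \Delta=\int u^2\,dM.$$

Then $x\sim M^{\otimes k}$, and the $Z_i$ are independent, centered and $[-1,1]$-valued. Given $x$, the labels are independent with means $Z_i$, so

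$$\mathbb E[f(s)\mid x]=f(Z).\tag{2}$$

The triangular discrimination $\Delta$ equals $0$ iff $P=Q$, and equals $1$ iff $P$ and $Q$ are mutually singular.

To treat other losses, let the discriminator output a score $c$ and pay $\ell(f(s)c)$. Put

$$L(z)=\inf_c\Big\{\tfrac{1+z}2\,\ell(c)+\tfrac{1-z}2\,\ell(-c)\Big\},\qquad\Phi(z)=L(0)-L(z).$$

The function $\Phi$ is even and convex. By (2), the optimal expected loss is $L(0)-J_f^\Phi$, where we call

$$J_f^\Phi(P,Q):=\mathbb E\,\Phi(f(Z))\tag{3}$$

the discriminator's *advantage*. The usual cases are the following.

| Loss | $\Phi(z)$ | Divergence |
|---|---|---|
| logistic | $\phi(z):=\frac{1+z}2\log(1+z)+\frac{1-z}2\log(1-z)$ | Jensen–Shannon |
| least squares | $z^2$ | triangular |
| exponential | $1-\sqrt{1-z^2}$ | squared Hellinger |
| hinge | $\lvert z\rvert$ | total variation |

The last column is the standard correspondence between losses and divergences [18]. If $f$ is *balanced*, meaning $\hat f(\emptyset)=0$, the laws of $x$ given $f(s)=1$ and $f(s)=-1$ are

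$$A_f=(1+f(Z))\,M^{\otimes k},\qquad B_f=(1-f(Z))\,M^{\otimes k},$$

and $J_f^\Phi$ is the listed divergence between them. For XORGAN these are the mixtures $A$ and $B$ of [3].

## 3 Theoretical Results

### 3.1 Global Optimality Analysis

We first extend the analysis of [1, 3] to the game (1). Discriminators are arbitrary measurable functions, and no absolute continuity between $P$ and $Q$ is assumed.

**Lemma 3.1** (***Optimal discriminator of (1)***)

The inner maximum is attained at $D^*(x)=\frac12\big(1+f(u(x_1),\dots,u(x_k))\big)$ and equals $2^k(J_f^\phi-\log2)$.

*Proof:* By (2), the objective is $2^k\,\mathbb E\big[\frac{1+f(Z)}2\log D+\frac{1-f(Z)}2\log(1-D)\big]$. Maximize pointwise. □

So every connective factors through the original optimal discriminator $(1+u)/2$. The expression for $D^*$ is the probability that a proposition holds under independent labels, as in the semantic loss of Xu et al. [19].

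**Proposition 3.2** (***Optimal generator of (1)***)

For every nonconstant $f$, the unique optimal generator is $Q=P$.

*Proof:* The monomials in $Z$ are orthogonal, so

$$\mathbb E f(Z)=\hat f(\emptyset),\qquad\mathbb E f(Z)^2=\sum_S\hat f(S)^2\Delta^{|S|}.\tag{4}$$

By strict convexity, $J_f^\phi\ge\phi(\hat f(\emptyset))$, with equality iff $f(Z)$ has variance zero. By (4), this happens iff $\Delta=0$. □

### 3.2 Extremality of XOR Objectives

All these games have the same solution, and we now compare them away from it.

**Definition 3.3** (***Admissible integrands***)

We call $\Phi:[-1,1]\to[0,\infty]$ *admissible* if, for a finite nonzero positive measure $\mu$,

$$\Phi(z)=\int_{[0,1]}\frac{z^2}{1-\rho z^2}\,d\mu(\rho).\tag{5}$$

These are exactly the nonzero even operator convex functions on $(-1,1)$ that vanish at $0$ [20, Theorem V.4.6], although we use only formula (5). The first three rows of the table are admissible. For $z^2$ take $\mu=\delta_0$, and for the other two compare power series in

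$$\phi(z)=\int_0^1\frac{z^2(1-r)}{1-r^2z^2}\,dr,\qquad 1-\sqrt{1-z^2}=\frac2\pi\int_0^1\frac{z^2\sqrt{1-r^2}}{1-r^2z^2}\,dr.$$

**Theorem 3.4** (***XOR minimizes the advantage***)

For all $k$, all $P,Q$, every connective $f$ and every admissible $\Phi$,

$$J_f^\Phi(P,Q)\ \ge\ J_\chi^\Phi(P,Q)+\frac7{16}\,\mu([0,1])\sum_S\hat f(S)^2\big(\Delta^{|S|}-\Delta^k\big).\tag{6}$$

In particular, if $0<\Delta<1$ and $J_\chi^\Phi<\infty$, the only connectives that minimize the advantage are $\pm\chi$.

The remainder in (6) is sharp up to its constant, since for $\Phi(z)=z^2$ equality holds with $1$ in place of $7/16$.

**Corollary 3.5** (***Parity is least informative***)

Let $f$ differ from $\chi$ on a fraction $\varepsilon$ of its inputs. Then the conditional Shannon entropies satisfy

$$H(f(s)\mid x)\ \le\ H(\chi(s)\mid x)-\tfrac78\,\varepsilon(1-\varepsilon)\,\Delta^{k-1}(1-\Delta).$$

Moreover,

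$$\min_{f\text{ balanced}}\mathrm{JSD}(A_f,B_f)=\mathrm{JSD}(A_\chi,B_\chi)=\sum_{n\ge1}\frac{\big(\int u^{2n}dM\big)^k}{2n(2n-1)}.$$

*Proof:* We have $H(f(s)\mid x)=\log2-J_f^\phi$, and the measure representing $\phi$ has mass $\frac12$. The top Fourier coefficient of $f$ is $1-2\varepsilon$. By Parseval's identity, the sum in (6) is therefore at least $4\varepsilon(1-\varepsilon)(\Delta^{k-1}-\Delta^k)$. The last formula follows from $\phi(z)=\sum_{n\ge1}z^{2n}/(2n(2n-1))$. □

The function $|z|$ is not admissible. A separate argument handles it and gives a converse to the XOR lemma of Sahai and Vadhan [10].

**Theorem 3.6** (***XOR minimizes the accuracy***)

For all $k$, all $P,Q$ and every connective $f$,

$$\mathbb E|f(Z)|\ \ge\ \mathbb E|\chi(Z)|=\mathrm{TV}(P,Q)^k.\tag{7}$$

Thus $f(s)$ can be guessed from $x$ with probability at least $\frac12(1+\mathrm{TV}(P,Q)^k)$. For balanced $f$, (7) reads $\mathrm{TV}(A_f,B_f)\ge\mathrm{TV}(P,Q)^k$.

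Theorems 3.4 and 3.6 are proved in section 5.2. The proofs also allow a different pair of distributions at each of the $k$ inputs.

### 3.3 Sharpness Analysis

Let $g_\alpha(t)=\frac{t^\alpha-1-\alpha(t-1)}{\alpha(\alpha-1)}$, extended by continuity to $\alpha=0,1$. The symmetrized $\alpha$-divergence between $A_f$ and $B_f$ is $J_f^{\Phi_\alpha}$, where

$$\Phi_\alpha(z)=(1-z)\,g_\alpha\Big(\frac{1+z}{1-z}\Big)+(1+z)\,g_\alpha\Big(\frac{1-z}{1+z}\Big)=\Phi_{1-\alpha}(z).\tag{8}$$

Up to constants, $\alpha=\frac12,1,2$ give the squared Hellinger, Jeffreys and symmetrized $\chi^2$ divergences.

**Theorem 3.7** (***Exact range for $\alpha$-divergences***)

Fix $k\ge3$. The inequality $J_f^{\Phi_\alpha}\ge J_\chi^{\Phi_\alpha}$ holds for all $P,Q$ and all balanced $f$ if and only if $-1\le\alpha\le2$.

More generally, it fails for every differentiable even convex $\Phi$ on $(-1,1)$ with $\Phi(0)=0$ and

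$$\limsup_{z\uparrow1}\,(1-z)^2\,\Phi'(z)=\infty.\tag{9}$$

*Proof:* For $-1\le\alpha\le2$, the function $\Phi_\alpha$ is admissible (section 5.1.2), so theorem 3.4 applies. For $\alpha>2$ we have $\Phi_\alpha'(z)\sim\frac{2^\alpha}\alpha(1-z)^{-\alpha}$, so (9) holds. The case $\alpha<-1$ follows from (8). It remains to prove the second statement.

Take the balanced connective $\mathrm{AND}(s_1,s_2)\,s_3\cdots s_k$, that is,

$$f(z)=\Big(\tfrac12(1+z_1)(1+z_2)-1\Big)z_3\cdots z_k.$$

For small $\epsilon>0$, put $a=1-\epsilon$ and let $M$ be the centered law on $\{a,-\frac12\}$. Set $P=(1+z)M$ and $Q=(1-z)M$. Then $Z_i\sim M$, and $M(\{a\})\ge\frac13$.

At the point $(a,\dots,a)$, parity equals $a^k$, while $f$ equals $z_\epsilon:=a^k-\frac12\epsilon^2a^{k-2}$. At every other point of the support, $|f|\le\frac78$. Since $\Phi$ is nonnegative and convex,

$$J_f^\Phi-J_\chi^\Phi\ \le\ \Phi(\tfrac78)-3^{-k}\big(\Phi(a^k)-\Phi(z_\epsilon)\big)\ \le\ \Phi(\tfrac78)-\tfrac12\,3^{-k}a^{k-2}\epsilon^2\,\Phi'(z_\epsilon).$$

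Now $z_\epsilon$ is continuous in $\epsilon$ and $1-z_\epsilon\sim k\epsilon$. By (9), the right side is negative for a suitable $\epsilon$. □

This example rules out two simpler routes to theorem 3.4. First, $(A_\chi,B_\chi)$ cannot always be obtained by processing $(A_f,B_f)$, so the data processing inequality does not suffice. Second, taking $\Phi(z)=z^2/(1-z^2)^2$ shows that $\mathbb E f(Z)^{2n}<\mathbb E\chi(Z)^{2n}$ can occur. Hence the series for $\phi$ cannot be compared term by term.

## 4 Conclusions and Future Work

Among all propositions about $k$ labels, XOR keeps the optimal discriminator farthest from saturation, for every generator at once and under each of the usual symmetric losses. For the same reason, it gives the weakest divergence among balanced connectives. Our results concern optimal discriminators and do not say how these two effects trade off during training. When $P$ and $Q$ are mutually singular, every connective saturates.

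Two questions remain. The integrands for which XOR is extremal form a convex cone. It contains $|z|$ and all admissible functions and excludes those satisfying (9), but we have no full description of it. Also, for an unbalanced connective one could reweight the two classes in (1) equally. We do not know whether XOR still minimizes the resulting Jensen–Shannon divergence.

## 5 Supplementary Material

### 5.1 Remarks on the Hypotheses

#### 5.1.1 In relation to symmetric channels

*Proof of proposition 1.1:* Condition on $|Z_i|=r_i$, so that $Z=(r_i\sigma_i)_i$ with $\sigma$ uniform. If some $r_i=0$, the claim follows from $\Phi\ge\Phi(0)$. Otherwise, multilinear interpolation gives, for every $s\in\{\pm1\}^k$,

$$f(s)\prod_ir_i=\sum_\sigma f(r_1\sigma_1,\dots,r_k\sigma_k)\prod_i\frac{r_i+s_i\sigma_i}2.$$

The absolute values of the weights are $\prod_i\frac{1+r_is_i\sigma_i}2$, which form a doubly stochastic matrix. Take absolute values, apply Jensen's inequality to $\Phi$, and average over $s$. □

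#### 5.1.2 In relation to $\alpha$-divergences

For $-1<\alpha<2$, let $\beta\sim\mathrm{Beta}(2-\alpha,1+\alpha)$. Put $\beta=0$ for $\alpha=2$ and $\beta=1$ for $\alpha=-1$. In all cases $\mathbb E\beta^n=(2-\alpha)_n/(3)_n$, in rising factorials. By the binomial series, the coefficient of $(t-1)^{n+2}$ in $g_\alpha(t)$ is $\frac12(-1)^n\mathbb E\beta^n$. Hence

$$g_\alpha(t)=\frac12\,\mathbb E\,\frac{(t-1)^2}{1+\beta(t-1)}$$

near $t=1$, and by analyticity for all $t>0$. Substituting in (8) gives

$$\Phi_\alpha(z)=\mathbb E\,\frac{4z^2}{1-(2\beta-1)^2z^2},$$

which has the form (5).

#### 5.1.3 In relation to the weights of the label patterns

The equal weights in (1) matter. Let $Q=\delta_0$ and $P=\frac12(\delta_0+\delta_1)$, so that $\mathrm{TV}(P,Q)^2=\frac14$. The mixtures $\frac12(P\otimes Q+Q\otimes P)$ and $\frac23P\otimes P+\frac13Q\otimes Q$ use disjoint sets of label patterns, but their total variation distance is only $\frac16$.

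### 5.2 Proofs about the Extremality of XOR

Throughout, $Z_1,\dots,Z_k$ are independent, centered and $[-1,1]$-valued, and their laws may differ. We write $F=f(Z)$ and $\Pi=Z_1\cdots Z_k$. We start with a standard reduction, familiar from the Skorokhod embedding.

**Lemma 5.1** (***Reduction to two-point laws***)

Let $\Psi$ be continuous on $[0,1]^2$. Suppose that $\mathbb E\Psi(|F|,|\Pi|)\ge0$ for all connectives whenever each $Z_i$ has the centered law on some $\{a_i,-b_i\}$ with $0<b_i\le a_i\le1$. Then the inequality holds for all centered laws.

*Proof:* Negating both $Z_i$ and the $i$-th argument of $f$ preserves $|F|$ and $|\Pi|$. This removes the condition $b_i\le a_i$. By continuity we may also allow $Z_i=0$.

Let $\pi_{a,b}=(b\delta_a+a\delta_{-b})/(a+b)$. A centered law $\pi\ne\delta_0$ with $c=\int z^+d\pi$ is the mixture

$$\pi=\pi(\{0\})\,\delta_0+\frac1c\iint_{a,b>0}(a+b)\,\pi_{a,b}\;\pi(da)\,\pi(-db).$$

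The expectation is linear in the law of each coordinate, so the claim follows. □

#### 5.2.1 Admissible integrands

Theorem 3.4 will follow from a weighted form of the Parseval bound $\mathbb E F^2\ge\mathbb E\Pi^2$.

**Proposition 5.2** (***Weighted second moment inequality***)

For every connective $f$ and every $0\le\rho<1$,

$$\mathbb E\,\frac{F^2-\Pi^2}{(1-\rho\Pi^2)^2}\ \ge\ \frac7{16}\,\mathbb E\big[F^2-\Pi^2\big].\tag{10}$$

We will write the left side as a quadratic form in $F$ and split it into a positive part and error terms. The errors will use at most $9/16$ of the positive part.

The case $\rho=0$ is the Parseval bound, so let $\rho>0$. By lemma 5.1, assume $Z_i\in\{a_i,-b_i\}$ with $0<b_i\le a_i\le1$. Put

$$p_i=\Pr(Z_i=a_i)=\frac{b_i}{a_i+b_i}\le\frac12,\qquad\eta_i=1-a_i^2,\qquad\theta=\rho\prod_ia_i^2\in(0,1).$$

Each element of the two-dimensional space $L^2(Z_i)$ is a unique affine function of $Z_i$. On this space, let $\mathsf E_i$ be the orthogonal projection onto constants and let $G_{j,i}$ be multiplication by $Z_i^{2j}$, for $j\ge0$. Define

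$$R_{j,i}=G_{j,i}-\mathbb E\big[Z_i^{2j}(1-Z_i^2)\big]\,\mathsf E_i.$$

On $L^2(Z)=\bigotimes_iL^2(Z_i)$, set $G_j=\bigotimes_iG_{j,i}$ and $R_j=\bigotimes_iR_{j,i}$.

**Lemma 5.3** (***Quadratic form representation***)

For every connective $f$ and every $j\ge0$, we have $\mathbb E[\Pi^{2j}(F^2-\Pi^2)]=\langle F,(G_j-R_j)F\rangle$.

*Proof:* Clearly $\langle F,G_jF\rangle=\mathbb E[\Pi^{2j}F^2]$. Fix a coordinate $i$ and let $\gamma_n=\mathbb EZ_i^n$. For $g(z)=g_0+g_1z$ and $h(z)=h_0+h_1z$, centering gives $\langle g,\mathsf E_ih\rangle=g_0h_0$. Therefore

$$\langle g,R_{j,i}h\rangle=\gamma_{2j+2}(g_0h_0+g_1h_1)+\gamma_{2j+1}(g_0h_1+g_1h_0)=\sum_{\sigma=\pm1}c_{j,i}(\sigma)\,g(\sigma)h(\sigma),$$

where $c_{j,i}(\sigma)=\frac12(\gamma_{2j+2}+\sigma\gamma_{2j+1})$. Taking tensor products and using $f(s)^2=1$,

$$\langle F,R_jF\rangle=\sum_sf(s)^2\prod_ic_{j,i}(s_i)=\prod_i\mathbb EZ_i^{2j+2}=\mathbb E\,\Pi^{2j+2}.\qquad□$$

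The operators $G_j-R_j$ need not be positive. To isolate the effect of asymmetry, use $\mathbb EZ_i^2=a_ib_i$ to write

$$\mathbb E\big[Z_i^{2j}(1-Z_i^2)\big]=b_i^{2j}(1-a_ib_i)+\nu_{j,i},\qquad\nu_{j,i}:=p_i\eta_i\big(a_i^{2j}-b_i^{2j}\big)\ge0.$$

Define $T_{j,i}=G_{j,i}-b_i^{2j}(1-a_ib_i)\mathsf E_i$ and $T_j=\bigotimes_iT_{j,i}$. Since $|Z_i|\ge b_i$, we have

$$G_{j,i}\succeq b_i^{2j}\mathsf E_i,\qquad0\preceq T_{j,i}\preceq G_{j,i},\qquad R_{j,i}=T_{j,i}-\nu_{j,i}\mathsf E_i.\tag{11}$$

We will repeatedly use that a tensor product of positive semi-definite operators is positive semi-definite and is monotone in each factor.

For $U\subseteq\{1,\dots,k\}$, let $\mathsf E_U$ average over the coordinates in $U$, and let $Y_U$ be multiplication by $\prod_{i\notin U}Z_i^2$. Let $\mathcal U$ be the family of nonempty sets of even size. Expand $R_j=\bigotimes_i(T_{j,i}-\nu_{j,i}\mathsf E_i)$. The terms with an odd number of factors $\nu_{j,i}\mathsf E_i$ are negative semi-definite and can be dropped. Bounding $T_{j,i}$ by $G_{j,i}$ in the terms indexed by $\mathcal U$ gives

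$$R_j\preceq T_j+\sum_{U\in\mathcal U}\Big(\prod_{i\in U}\nu_{j,i}\Big)Y_U^j\,\mathsf E_U.$$

Multiplying by $(j+1)\rho^j$ and summing, we obtain

$$\sum_{j\ge0}(j+1)\rho^j(G_j-R_j)\ \succeq\ K-\sum_{U\in\mathcal U}N_U,\tag{12}$$

where

$$K=\sum_{j\ge0}(j+1)\rho^j(G_j-T_j),\qquad N_U=\sum_{j\ge0}(j+1)\rho^j\Big(\prod_{i\in U}\nu_{j,i}\Big)Y_U^j\,\mathsf E_U.$$

All these series converge because $\rho<1$. Every term of $K$ is positive semi-definite, and $T_0=R_0$ because $\nu_{0,i}=0$. Hence

$$K\succeq G_0-R_0\succeq0.\tag{13}$$

**Lemma 5.4** (***Domination of one error term***)

For $U\in\mathcal U$ with $|U|=m$, we have $N_U\preceq\kappa_UK$, where

$$\kappa_U=\frac94\cdot\frac m{2^m}\cdot\frac\theta{(1-\theta)^2}\prod_{i\in U}\eta_i.$$

*Proof:* Choose $l\in U$ minimizing $b_l/a_l$, and call this ratio $t\in(0,1]$. Let $y=\rho\,Y_U\prod_{i\in U}a_i^2$. It is a function of the coordinates outside $U$, with values in $(0,\theta]$. A pointwise inequality between functions of $y$ therefore becomes an operator inequality after multiplication by $\mathsf E_U$.

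We first bound $K$ from below. In $T_j$, replace every factor except the $l$-th by $G_{j,i}$. By (11),

$$G_j-T_j\ \succeq\ b_l^{2j}(1-a_lb_l)\,\mathsf E_l\otimes\bigotimes_{i\ne l}G_{j,i}\ \succeq\ (1-a_lb_l)\Big(\prod_{i\in U}b_i^{2j}\Big)Y_U^j\,\mathsf E_U.$$

Now $a_lb_l\le t$, and $b_i\ge ta_i$ for all $i\in U$. Summing over $j$ gives

$$K\succeq\frac{1-t}{(1-t^{2m}y)^2}\,\mathsf E_U.\tag{14}$$

Next we bound $N_U$ from above. We have $\nu_{j,l}=\frac t{1+t}\eta_la_l^{2j}(1-t^{2j})$, and $\nu_{j,i}\le\frac12\eta_ia_i^{2j}$ for the other $i\in U$. Hence

$$N_U\preceq2^{1-m}\Big(\prod_{i\in U}\eta_i\Big)\,\xi(y)\,\mathsf E_U,\qquad\xi(y):=\frac t{1+t}\left[\frac1{(1-y)^2}-\frac1{(1-t^2y)^2}\right].\tag{15}$$

To compare (14) and (15), put $v=1-y$ and $d=(1-t^2)y$. Then

$$\xi(y)=\frac{t(1-t)\,y}{v^2}\cdot\frac{2v+d}{(v+d)^2}.$$

Since $1-t^{2m}\le m(1-t^2)$, we have $(1-t^{2m}y)^2\le1-t^{2m}y\le v+md$. Since $m\ge2$, we also have

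$$(2v+d)(v+md)=2v^2+(2m+1)vd+md^2\le\big(m+\tfrac14\big)(v+d)^2\le\tfrac98m\,(v+d)^2.$$

Together with $t\le1$ and $y\le\theta$, these give

$$\xi(y)\le\frac98\,m\cdot\frac\theta{(1-\theta)^2}\cdot\frac{1-t}{(1-t^{2m}y)^2}.$$

Insert this in (15) and apply (14). □

*Proof of proposition 5.2:* Write $\theta=e^{-2\tau}$ with $\tau>0$, so that $\theta/(1-\theta)^2=1/(4\sinh^2\tau)$. We have $\sum_i\eta_i\le-\sum_i\log a_i^2\le2\tau$, and therefore $\sum_{|U|=m}\prod_{i\in U}\eta_i\le(2\tau)^m/m!$. It follows that

$$\sum_{U\in\mathcal U}\kappa_U\le\frac9{16\sinh^2\tau}\sum_{m\ge2,\ m\text{ even}}\frac{m\,\tau^m}{m!}=\frac9{16}\cdot\frac\tau{\sinh\tau}\le\frac9{16}.$$

By (12), lemma 5.4 and (13),

$$\sum_{j\ge0}(j+1)\rho^j(G_j-R_j)\ \succeq\ \frac7{16}K\ \succeq\ \frac7{16}(G_0-R_0).$$

Evaluate these quadratic forms at $F$. By lemma 5.3, the result is (10). □

*Proof of theorem 3.4:* For $\rho<1$, the map $w\mapsto w/(1-\rho w)$ is convex on $[0,1]$, with derivative $(1-\rho w)^{-2}$. Its tangent line at $w=\Pi^2$ and proposition 5.2 give

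$$\mathbb E\frac{F^2}{1-\rho F^2}\ \ge\ \mathbb E\frac{\Pi^2}{1-\rho\Pi^2}+\frac7{16}\,\mathbb E\big[F^2-\Pi^2\big].$$

Monotone convergence extends this to $\rho=1$. Integrating against $\mu$ gives

$$\mathbb E\Phi(F)\ge\mathbb E\Phi(\Pi)+\tfrac7{16}\,\mu([0,1])\,\mathbb E[F^2-\Pi^2].$$

When all inputs use the same pair $(P,Q)$, equation (4) and $\sum_S\hat f(S)^2=1$ turn this into (6). If $0<\Delta<1$, the sum in (6) vanishes only when all the Fourier weight lies on $\{1,\dots,k\}$, that is, when $f=\pm\chi$. □

#### 5.2.2 Total variation

Here informative coordinates are removed one at a time. The remaining ones are handled by an integrality argument, of a kind that is standard for resilient functions [21].

**Lemma 5.5** (***Removing an informative coordinate***)

Let $W$ have the centered law on $\{a,-b\}$ with $0<b\le a\le1$, and suppose that $\lambda:=\mathbb E|W|\ge\frac12$. There are $w_+,w_-\ge0$ with $w_++w_-=\lambda$ such that every affine $h$ satisfies

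$$\mathbb E|h(W)|\ge w_+|h(1)|+w_-|h(-1)|.$$

*Proof:* We have $\lambda=\frac{2ab}{a+b}$. Put $\omega=\frac{a-b}{a+b}\ge0$ and $w_\pm=\frac12(\lambda\mp\omega)$. From $a\le1$ we get $\lambda+\omega\le1$. So $\omega\le\frac12\le\lambda$, and both weights are nonnegative. Since $h$ is affine,

$$h(1)=\frac{(1+b)h(a)-(1-a)h(-b)}{a+b},\qquad h(-1)=\frac{(1+a)h(-b)-(1-b)h(a)}{a+b}.$$

The triangle inequality gives

$$w_+|h(1)|+w_-|h(-1)|\le\frac{\lambda-b\omega}{a+b}\,|h(a)|+\frac{\lambda+a\omega}{a+b}\,|h(-b)|.$$

As $\lambda-b\omega=b$ and $\lambda+a\omega=a$, the right side is $\mathbb E|h(W)|$. □

*Proof of theorem 3.6:* Put $\lambda_i=\mathbb E|Z_i|$, which equals $\mathrm{TV}(P,Q)$ in the setting of the theorem. We must show that $\mathbb E|F|\ge\mathbb E|\Pi|=\prod_i\lambda_i$. By lemma 5.1 we may assume two-point laws. We use induction on $k$, the case $k=0$ being trivial.

Suppose that some $\lambda_i\ge\frac12$, say for $i=1$. Conditioning on the other coordinates and applying lemma 5.5,

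$$\mathbb E|F|\ge w_+\,\mathbb E|f(1,Z_2,\dots,Z_k)|+w_-\,\mathbb E|f(-1,Z_2,\dots,Z_k)|.$$

Both restrictions are connectives of $k-1$ labels. By induction, the right side is at least $\lambda_1\prod_{i\ge2}\lambda_i$.

Suppose instead that every $\lambda_i<\frac12$. Choose $S$ minimal under inclusion with $\hat f(S)\ne0$. Then $\mathbb E[F\mid Z_i,\ i\in S]=\hat f(S)\prod_{i\in S}Z_i$, so

$$\mathbb E|F|\ge|\hat f(S)|\prod_{i\in S}\lambda_i.$$

By minimality, $\hat f(S)=\sum_{S'\subseteq S}\hat f(S')$. This is the average of $f$ over the subcube where $s_i=1$ for all $i\in S$. It is a nonzero average of $2^{k-|S|}$ signs, so

$$|\hat f(S)|\ge2^{-(k-|S|)}\ge\prod_{i\notin S}\lambda_i.$$

This proves (7). Finally, by (2), guessing the sign of $f(Z)$ succeeds with probability $\frac12(1+\mathbb E|F|)$. □
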